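# A Giné–Zinn theorem for the sieve bootstrap in time series

Claude

*Autonomous unpublished manuscript*

We consider the autoregressive sieve bootstrap for a linear process with a smooth innovation density. For an arbitrary uniformly bounded, pointwise measurable class of functions, we prove that the bootstrap empirical process converges if and only if the original empirical process converges. There is no entropy condition on the class and no continuity condition on its members. The residuals may be smoothed, but they need not be.

The proof uses no mixing property of the bootstrap process. We average over the data as well as the resampling, and show that the bootstrap path splits into pieces which are Gaussian at small scales, up to a small error in total variation.

*Keywords:* AR(∞); ARMA; Donsker class; empirical process; linear process; residual bootstrap; smooth bootstrap; total variation

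## 1. Introduction

Giné and Zinn (1990) proved that Efron's bootstrap for the empirical process of an i.i.d. sample is consistent exactly when that process satisfies the central limit theorem. We prove such an equivalence for the sieve bootstrap of Kreiss (1992) and Bühlmann (1997). The observations come from a stationary process

$$X_t-\mu=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \sum_{j\ge0}\phi_j(X_{t-j}-\mu)=\varepsilon_t,\qquad \psi_0=\phi_0=1,\tag{1.1}$$

with i.i.d. centred innovations. One fits a finite autoregression and runs it with resampled residuals.

Bickel and Bühlmann (1999, Section 2) named a theorem of Giné–Zinn type as a goal for this scheme. The obstacle is that an autoregression with discrete innovations need not be strongly mixing (Andrews 1984). They smoothed the residuals, introduced $\nu$-mixing, and proved consistency for classes with polynomial bracketing numbers and controlled oscillation.

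A related notion of weak dependence (Doukhan and Louhichi 1999) has been applied to unsmoothed bootstraps of finite order by Neumann and Paparoditis (2008) and Doukhan and Neumann (2008). Kreiss *et al.* (2011) determined the range of validity of the sieve bootstrap for smooth statistics. For the block bootstrap there are sufficient conditions of bracketing and Vapnik–Červonenkis type (Bühlmann 1995; Radulović 1996). Lin and Han (2026) give a Giné–Zinn type characterization for generative resampling of independent data. We know of no earlier result for the sieve bootstrap that covers all bounded Donsker classes, and of no converse.

Sharper entropy theorems for mixing sequences, such as those of Doukhan *et al.* (1995) and Dedecker *et al.* (2026), cannot by themselves give the equivalence. Consider the functions $g(x_0)-g(x_1)$ with $|g|\le1$. Their empirical process vanishes by telescoping, however large the family of functions $g$ is. A proof must respect such cancellations.

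We show that the bootstrap empirical process can be coupled with an independent copy of the original one so that their uniform distance tends to zero, provided that *either* of the two is asymptotically tight. The price lies in the assumptions on the process. We need many moments, whereas Bickel and Bühlmann need four, and we need a smoother innovation density. Remark 3.2 shows that some condition on the density is necessary.

Section 2 describes the bootstrap. Section 3 introduces our substitute for mixing and states the main results. Section 4 derives the limit theorem from this property, and Section 5 proves that the bootstrap has it.

## 2. The sieve bootstrap, with and without smoothing

The scheme depends on a non-random order $p=p(n)\ge1$ and a bandwidth $b=b(n)\ge0$.

(1) Compute the Yule–Walker estimates $\hat\phi_1,\dots,\hat\phi_p$ from $X_1,\dots,X_n$ and put $\hat\phi_0=1$. Let $\hat\varepsilon_i$, $p<i\le n$, be the numbers $\sum_{j=0}^p\hat\phi_jX_{i-j}$, centred at their average.

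(2) Draw indices $I_t$, $t\in\mathbb Z$, uniformly from $\{p+1,\dots,n\}$, and variables $\eta_t$ from a fixed centred law, all independently. Put $\varepsilon_t^*=\hat\varepsilon_{I_t}+b\eta_t$.

(3) Put $X_t^*=\bar X+\sum_{j\ge0}\hat\psi_j\varepsilon^*_{t-j}$, where $\sum\hat\psi_jz^j=1/\sum\hat\phi_jz^j$.

For $b=0$ this is the ordinary sieve bootstrap. For $b>0$ it is the smoothed version of Bickel and Bühlmann. We write $\mathbb P^*$ and $E^*$ for probability and expectation given the data.

Fix $q\in\mathbb N$ and let $\mathbf X_t=(X_t,\dots,X_{t+q-1})$. Throughout, $\mathcal F$ is a uniformly bounded class of Borel functions on $\mathbb R^q$. It is assumed pointwise measurable, meaning that every member is the pointwise limit of a sequence from one fixed countable subclass. Define

$$Z_n(f)=n^{-1/2}\sum_{t=1}^n\{f(\mathbf X_t)-Ef(\mathbf X_t)\},\qquad Z_n^*(f)=n^{-1/2}\sum_{t=1}^n\{f(\mathbf X_t^*)-E^*f(\mathbf X_t^*)\}.$$

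Using $n-q+1$ summands instead makes no asymptotic difference. The symbol $\Rightarrow$ denotes weak convergence in $\ell^\infty(\mathcal F)$ to a tight limit. For the bootstrap, "in probability" refers to the bounded Lipschitz distance, as in van der Vaart and Wellner (1996). Let $Z$ be the centred Gaussian process with

$$\operatorname{cov}(Z(f),Z(f'))=\sum_{k\in\mathbb Z}\operatorname{cov}(f(\mathbf X_0),f'(\mathbf X_k)).$$

The following special case illustrates the general result.

**Corollary 2.1.** *Let $\{X_t\}$ be a causal and invertible ARMA process whose innovations are normal, logistic, or a finite mixture of non-degenerate normals. Suppose that $c\log n\le p\le(\log n)^C$ and $0\le b=O(n^{-c})$ for some $c,C>0$. Then, for every $q$ and $\mathcal F$,*

$$Z_n\Rightarrow Z\quad\text{if and only if}\quad Z_n^*\Rightarrow Z\ \text{ in probability}.$$

## 3. Gaussian structure of the sieve bootstrap process

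### 3.1. A substitute for mixing

Given the data, the unsmoothed bootstrap innovations are discrete. The data themselves have a smooth density, however, and $\mathcal F$ does not depend on them. We therefore study the unconditional law of the bootstrap path. This law is still degenerate because residuals are used repeatedly, so we ask for regularity only on suitable sets of times.

Fix $a\in(0,1/4]$ and put $\delta=a/(100q)$. A *scale* is a sequence $H=H(n)\in[n^{-3\delta},n^{-\delta}]$, and we always write $h=H^2$. Let $d=2q-1$, and let $W_t=\{t-q+1,\dots,t+q-1\}$ be the *window* at $t$. Subvectors and principal submatrices are written $y_U$ and $\Sigma_U$. Let $P$ be the law of $X_{W_0}$. The letters $c,C$ denote positive constants that do not depend on $n$.

Divide $\mathbb R^d$ into cubic *cells* of side $h$. Let $\mathcal Q$ be the set of cells meeting $[-1/h,1/h]^d$, so that $|\mathcal Q|=O(n^{0.06})$. For a vector $y$ and a set of times $T$, let $\nu_Q=\#\{t\in T:y_{W_t}\in Q\}$. We say that $y$ is *evenly spread on $T$* if $\nu_Q=0$ for $Q\notin\mathcal Q$ and

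$$\sum_{Q\in\mathcal Q}\operatorname{dist}\big(\nu_Q,\ [\,c|T|P(Q),\,C|T|P(Q)\,]\big)\le n^{1/7}.\tag{3.1}$$

**Definition 3.1.** A sequence of random vectors $Y=(Y_u)_{2-q\le u\le 2n+q-1}$ is *piecewise Gaussian at scale $H$* if, on an extended probability space, there are a $\sigma$-field $\mathcal G$ and the following $\mathcal G$-measurable objects:

- a vector $z$ and a covariance matrix $\Sigma$;
- a partition $\{1,\dots,2n\}=T_*\cup T_1\cup\dots\cup T_m$, and numbers $\lambda_1,\dots,\lambda_m\ge1$;
- a further set $T_0\subset\{q,\dots,n\}$.

With $U_k=\bigcup_{t\in T_k}W_t$, conditions (G1)–(G4) must hold with probability tending to one, and (G5) must hold as well.

(G1) $|T_*|\le n^{2/5}$. For $k\ge1$, $|T_k|\ge n^{1/3}$ and $m,\lambda_k\le(\log n)^6$. For each $k\ge0$, the windows $W_t$, $t\in T_k$, are disjoint.

(G2) For $k\ge1$, $\Sigma_{U_0\cup U_k}\ge c\,\mathrm{Id}$ and $\Sigma_{U_k}\le\lambda_k\mathrm{Id}$.

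(G3) For $k\ge1$, the law of $Y_{U_0\cup U_k}$ given $\mathcal G$ is within total variation distance $n^{-\delta/4}$ of the corresponding marginal of $\mathcal N(z,H^2\Sigma)$.

(G4) For $k\ge0$, a vector with law $\mathcal N(z,H^2\Sigma)$ is evenly spread on $T_k$ with probability at least $1-Cn^{-\delta/4}$.

(G5) $\sum_{k\ge1}(\lambda_k|T_k|)^{1/2}=O_P(n^{1/2})$ and $\liminf\mathbb P[|T_0|\ge cn]>0$.

The partition will give upper bounds for empirical processes. The set $T_0$, which is compatible with every piece of the partition, will give lower bounds.

### 3.2. Assumptions and main results

The assumptions involve the exponent $a$ and an integer $N$.

(A1) Model (1.1) holds, $\sum\phi_jz^j\ne0$ for $|z|\le1$, and $\sum j^N|\phi_j|<\infty$.

(A2) $E|\varepsilon_0|^N<\infty$. The innovations have a positive density $f_\varepsilon\in C^N$, and $E|f_\varepsilon^{(k)}(\varepsilon_0)/f_\varepsilon(\varepsilon_0)|^N<\infty$ for $k\le N$.

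(A3) $p=O(n^{1/N})$ and $\sum_{j>p}|\phi_j|=O(n^{-a})$.

(A4) $0\le b=O(n^{-a})$ and $E|\eta_0|^N<\infty$.

We use the quantile coupling of Bickel and Freedman (1981). Take i.i.d. uniform variables independent of the data. From the $t$th one generate both $\varepsilon_t^*$ and a variable $\varepsilon'_t$ with density $f_\varepsilon$, by the two quantile functions. Define $X'$ and $Z_n'$ from $\{\varepsilon_t'\}$ through (1.1). Then $Z_n'$ is a copy of $Z_n$ that is independent of the data.

**Theorem 3.1.** *For every $q$ and $a$ there is an $N=N(q,a)$ such that, under (A1)–(A4), the following are equivalent for every $\mathcal F$:*

(i) $Z_n\Rightarrow Z$;

(ii) $Z_n^*\Rightarrow Z$ *in probability;*

(iii) $Z_n^*$ *is asymptotically tight under the joint law of the data and the resampling.*

*If they hold, then*

$$\sup_{f\in\mathcal F}|Z_n^*(f)-Z_n'(f)|\to0\quad\text{in probability}.\tag{3.2}$$

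**Remark 3.1.** Assumption (A2) holds for the laws in Corollary 2.1 and for Student's $t$ with more than $N$ degrees of freedom. If $|\phi_j|=O(j^{-\beta})$ with $\beta\ge N+2$, the usual order $p\asymp n^{1/(2\beta)}$ satisfies (A3) with $a=1/4$. For a finite autoregression, any fixed $p$ at least as large as the true order is allowed. The theorem thus also covers the classical residual bootstrap. We have not tried to minimize $N$.

**Remark 3.2.** The condition on the density cannot simply be dropped. Let the $X_t$ be i.i.d. uniform on $[-1,1]$, with $p=1$, $b=n^{-1/4}$ and normal $\eta_t$. Let $\mathcal F$ consist of the indicators of finite unions of rational intervals in $(1,\infty)$. Then $Z_n=0$. On the other hand, the number of bootstrap values above $1$ is of order $n^{3/4}$, and these values can be covered by intervals of arbitrarily small bootstrap probability. Hence $\sup_{\mathcal F}Z_n^*\to\infty$ in probability.

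To control the bootstrap centring we need some freedom in the remote past. A *sieve path* is a vector

$$Y_u=\bar X+\sum_{j\ge0}\hat\psi_j(\hat\varepsilon_{I_{u,j}}+b\eta_{u,j}),\tag{3.3}$$

where the array $(I_{u,j},\eta_{u,j})$ is independent of $\{X_t\}$, each $\eta_{u,j}$ has the law of $\eta_0$, and $(I_{u,j},\eta_{u,j})=(I_{u-j},\eta_{u-j})$ for $j\le n^{1/4}$. In particular, $X^*$ is a sieve path.

**Theorem 3.2.** *Assume (A1)–(A4) with $N=N(q,a)$ large enough. Then the process $X$, and every sequence of sieve paths, is piecewise Gaussian at every scale.*

The proof is given in Section 5.

## 4. Sieve bootstrap and central limit theorems

Here we deduce Theorem 3.1 from Theorem 3.2 and two elementary estimates, Lemmas 5.1 and 5.2. We may assume that $\mu=0$ and $|f|\le1$. In proving (3.2) we may also take $\mathcal F$ countable. In this section, $\|\cdot\|$ is the supremum over the class under discussion, and $e_t$, $e_{Q,i}$ are independent random signs.

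We write $A\prec B$ if, for large $n$, $|A|\le n^{C_0/N}B$ outside an event of probability $O(n^{-5})$. Here $C_0$ depends only on $q$ and $a$. The integer $N$ is chosen last. In particular, each of the finitely many factors $n^{C_0/N}$ that occur is at most $n^{\delta/100}$.

### 4.1. Smooth and rough parts

Let $r=\lceil1/\delta\rceil$, let $\Gamma$ be convolution with $\mathcal N(0,2h^2)$, and put $K=1-(1-\Gamma)^r$. A subscript on $K$ shows the coordinate on which it acts. For a function $f(y_0,\dots,y_{q-1})$ define

$$f^{\mathrm s}=K_0\cdots K_{q-1}f,\qquad L_f(y_{W_0})=\sum_{i=0}^{q-1}f(y_{-i},\dots,y_{q-1-i}),\qquad g_f=(1-K_0)K_1\cdots K_{q-1}L_f .$$

These functions are uniformly bounded. We have $f-f^{\mathrm s}=\sum_i(1-K_i)K_{i+1}\cdots K_{q-1}f$. Since $K$ preserves constants, $g_f$ is the same sum with its $i$th term shifted by $i$ time units. Therefore, uniformly in $f$,

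$$Z_n(f)=Z_n(f^{\mathrm s})+n^{-1/2}\sum_{t=1}^ng_f(X_{W_t})-n^{1/2}Eg_f(X_{W_0})+O(n^{-1/2}),\tag{4.1}$$

and likewise for $Z_n^*$. For the telescoping functions of the introduction, $g_f=0$.

Let $\xi$ be standard normal in $\mathbb R^d$ and let $\sigma\asymp H$. Moving $(1-\Gamma)^r$ onto the normal density gives

$$\sup_{v}|Eg_f(v+\sigma\xi)|\le C(h/\sigma)^{2r}=O(n^{-2}).\tag{4.2}$$

The smooth parts are close whatever the class is.

**Lemma 4.1.** *For $H=n^{-\delta}$, $\|Z_n^*(f^{\mathrm s})-Z_n'(f^{\mathrm s})\|=o_P(1)$.*

**Proof.** The Mallows $d_1$ distance between the empirical law of the innovations and their true law is $O_P(n^{-1/2})$. Together with Lemma 5.2 and (A4), this gives $E^*|X_0^*-X_0'|=O_P(n^{-a/3})$ and $(E^*|X_0^*|^N)^{1/N}\prec1$.

Write $f^{\mathrm s}=f*k_h$. The kernel $k_h$ is a fixed linear combination of normal densities. It is bounded by $Ch^{-q}$, and its gradient has $L^1$ norm at most $C/h$. By Lemma 5.2(i), we may truncate both moving averages at a lag $\ell\prec1$, with a negligible error. For the truncated processes put $\Delta_t(y)=k_h(y-\mathbf X_t^*)-k_h(y-\mathbf X_t')$. The quantity to be bounded is at most

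$$\int\Big|n^{-1/2}\sum_{t=1}^n(\Delta_t(y)-E^*\Delta_t(y))\Big|\,dy .$$

The integral outside $[-1/h,1/h]^q$ is $o_P(1)$ by the $N$th moment bounds, if $N$ is large. Inside this cube we use the Cauchy–Schwarz inequality and $(\ell+q)$-dependence. The square of the $E^*$-expectation of the integral is then at most

$$Ch^{-q}\ell\,E^*\!\int\Delta_0^2\le C\ell h^{-2q-1}O_P(n^{-a/3})=o_P(1),$$

because $h^{-2q-1}\le n^{0.06a}$. □

### 4.2. Upper bound for the rough part

For a finitely supported family $\nu=(\nu_Q)$ of non-negative integers, put

$$R(\nu)=E\Big\|\sum_Q\sum_{i\le\nu_Q}e_{Q,i}\,g_f(\upsilon_{Q,i})\Big\|,\qquad \rho_H(u)=R\big((\lceil uP(Q)\rceil)_{Q\in\mathcal Q}\big),$$

where the $\upsilon_{Q,i}$ are independent and uniform on $Q$. The non-random quantity $\rho_H$ will control the rough parts of both empirical processes.

We use symmetrization, contraction and the Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Proposition 6.8). The last states that a sum $S$ of independent symmetric terms of norm at most $D$ satisfies

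$$\mathbb P[\|S\|>x]\le1/24\quad\Longrightarrow\quad E\|S\|\le C(x+D).\tag{4.3}$$

**Lemma 4.2.** (i) *$R$ is increasing and subadditive, and $R(\nu)\le C\sum\nu_Q$. In particular, $\rho_H(ku)\le k\rho_H(u)$ for $k\in\mathbb N$. The counts of a vector that is evenly spread on $T$ satisfy*

$$c\rho_H(|T|)-Cn^{1/7}\le R(\nu)\le C\rho_H(|T|)+Cn^{1/7}.$$

(ii) *Consider at most $2n$ independent points $y_t\sim\mathcal N(v_t,\sigma^2\mathrm{Id})$ in $\mathbb R^d$, with $\sigma\asymp H$ and cell counts $\nu$. With probability $1-O(n^{-5})$, the conditional expectation of $\|\sum e_tg_f(y_t)\|$, given the cell of each point, lies between $R(\nu)/2$ and $2R(\nu)$.*

**Proof.** Part (i) follows from Jensen's inequality, the triangle inequality and (3.1).

For (ii), with the stated probability the cell of every $y_t$ lies within distance $\sigma\log n$ of $v_t$. The density of $y_t$ varies over such a cell by a factor $\exp\{O(h\log n/\sigma)\}\le2$. Now suppose that laws $\pi_t,\pi_t'$ satisfy $\pi_t\le2\pi_t'$. A draw from $\pi_t'$ can be made by tossing a fair coin and drawing from $\pi_t$ on heads. Delete the terms with tails, and then average over the coins. This shows that the expected norm under $(\pi'_t)$ is at least half of that under $(\pi_t)$. Apply this comparison in both directions. □

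**Lemma 4.3.** *Let $Y$ be piecewise Gaussian at scale $H$, and suppose that*

$$\max_{n^{1/3}\le u\le2n}u^{-1/2}\rho_H(u)\to0.\tag{4.4}$$

*Then $\|\sum_{t\in B}g_f(Y_{W_t})\|=o_P(n^{1/2})$ for any non-random sets $B\subset\{1,\dots,n\}$.*

**Proof.** Condition on a value of $\mathcal G$ for which (G1)–(G4) hold, and fix $k\ge1$. Outside an event of probability $n^{-\delta/4}$, $Y_{U_k}$ equals a Gaussian vector $\tilde Y$. By (G2), $\tilde Y=V+\sigma\xi$, where $\sigma\asymp H$ and $\xi$ is standard normal and independent of $V$. Given $V$, the windows are independent.

Put $D_k=C(\rho_H(|T_k|)+n^{1/7})$. By (G4) and Lemma 4.2,

$$E\Big[\Big\|\sum_{t\in T_k}e_tg_f(\tilde Y_{W_t})\Big\|\ \Big|\ V,\text{ cells}\Big]\le D_k$$

outside an event of probability $O(n^{-\delta/4})$. For all $V$ outside a set of probability $O(n^{-\delta/4})$, this exceptional event has conditional probability at most $1/48$. For such $V$, Markov's inequality and (4.3) bound the expectation given $V$ alone by $CD_k$. Symmetrization, contraction and (4.2) then give the same bound for the sum over $T_k\cap B$ without signs.

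The exceptional events for all $k$ have total probability $O(mn^{-\delta/4})=o(1)$. Finally, $|T_*|+\sum_kD_k=o_P(n^{1/2})$ by (G1), (G5) and (4.4). □

### 4.3. Lower bound for the rough part

The next lemma recovers $\rho_H$ from the full empirical process. It shows that the other terms cannot cancel the contribution of $T_0$.

**Lemma 4.4.** *Let $Y$ be piecewise Gaussian at scale $H$, and put*

$$S(f)=\sum_{t=1}^nf(\mathbf Y_t)-\sum_{t=n+1}^{2n}f(\mathbf Y_t).$$

*Consider countable classes bounded by $2$, which may depend on $n$. If $\|S\|=o_P(n^{1/2})$ for these classes, then $\rho_H(n)=o(n^{1/2})$ for the same classes.*

**Proof.** By (G5), for every large $n$ we can fix a value of $\mathcal G$ for which (G1)–(G4) hold, $|T_0|\ge cn$ and $\sum(\lambda_k|T_k|)^{1/2}\le Cn^{1/2}$. We can choose these values so that $\|S\|=o_P(n^{1/2})$ under the conditional laws. We work under these laws from now on.

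*Step 1: conditioning on $U_0$.* By (G3), couple $Y_{U_0}$ with a Gaussian vector $\tilde Y$. For each $k\ge 1$, extend $\tilde Y$ to a Gaussian vector on $U_0\cup U_k$ by maximally coupling the conditional laws given $\tilde Y$. With probability tending to one, all these extensions agree with $Y$. Define $\tilde S$ by dropping the summands in $T_*$ and evaluating those in $T_k$ on the $k$th extension. We do keep every summand that involves a coordinate in $T_0$, since these are functions of $\tilde Y$. Then $\|\tilde S\|=o_P(n^{1/2})$.

We need a standard Gaussian variance bound; compare Arcones (1994). If the covariance matrix of a Gaussian vector has condition number at most $\lambda$, then functions $F_t$ of disjoint blocks of coordinates satisfy

$$\operatorname{var}\Big(\sum F_t\Big)\le\lambda\sum\operatorname{var}F_t.$$

Indeed, the projections $\mathsf P_t$ onto the linear spans of the blocks satisfy $\sum \mathsf P_t\le\lambda$. On the $j$th Wiener chaos, $\sum \mathsf P_t^{\otimes j}\le\sum \mathsf P_t\otimes\mathrm{Id}\le\lambda$, which gives the bound.

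By (G2), this applies on $U_k\setminus U_0$, given $\tilde Y$, with $\lambda=C\lambda_k$. Minkowski's inequality now yields $\operatorname{var}(\tilde S(f)\mid\tilde Y)\le Cn$ for every $f$.

Put $A_f(\tilde Y)=E[\tilde S(f)\mid\tilde Y]$. There are numbers $\vartheta_n\to0$ such that, with probability tending to one, $\mathbb P[\|\tilde S\|>\vartheta_nn^{1/2}\mid\tilde Y]\le\vartheta_n$. For such $\tilde Y$ and every $f$, the Cauchy–Schwarz inequality gives $(1-\vartheta_n)|A_f|\le\vartheta_nn^{1/2}+C(\vartheta_nn)^{1/2}$. Hence

$$\|A_f(\tilde Y)\|=o_P(n^{1/2}).\tag{4.5}$$

*Step 2: taking differences.* Write $\tilde Y=V+\sigma\xi$ as before, and split the noise further as

$$\sigma\xi=(\sigma^2-rh^2)^{1/2}\xi^0+h(\xi^1+\dots+\xi^r),$$

with independent standard normal vectors. Let $\bar\xi^1,\dots,\bar\xi^r$ be independent copies, and put $\zeta^j=\bar\xi^j-\xi^j$.

Consider tuples $\mathbf J=(J_0,\dots,J_{q-1})$ of subsets of $\{1,\dots,r\}$ in which $J_1,\dots,J_{q-1}$ are non-empty. Obtain $\tilde Y^{\mathbf J}$ by adding $h\sum_{j\in J_i}\zeta^j_{t+i}$ to coordinate $t+i$, for all $t\in T_0$ and $0\le i<q$. This only replaces some noise variables by their copies, so $\tilde Y^{\mathbf J}$ has the law of $\tilde Y$. By (4.5),

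$$\Big\|\sum_{\mathbf J}(-1)^{q-1+\sum|J_i|}A_f(\tilde Y^{\mathbf J})\Big\|=o_P(n^{1/2}).\tag{4.6}$$

The summands of $\tilde S$ that involve a coordinate in $T_0$ add up to $\sum_{t\in T_0}L_f(\tilde Y_{W_t})$. Their contribution to (4.6) has the form $\sum_{t\in T_0}d_f(\tilde Y_{W_t},\zeta_t)$, where $\zeta_t=(\zeta^j_{t+i})_{i,j}$. Expanding $K$ in powers of $\Gamma$ shows that, for fixed $y$,

$$E\,d_f(y,\zeta_t)=g_f(y).\tag{4.7}$$

Any other summand depends on the coordinates in $T_0$ only through the conditional mean of its arguments outside $U_0$. By (G2), the conditional covariance of these arguments is at least $cH^2\mathrm{Id}$. Their regression matrix $\Lambda$ on the coordinates in $T_0$ has at most $q$ rows and norm at most $C\lambda_k^{1/2}$.

Fix $J_1,\dots,J_{q-1}$. The alternating sum over $J_0$ is an $r$-fold difference of a normal density, integrated against $f$. Uniformly in $f$, it is bounded by

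$$C\prod_{j=1}^r\big(h|\Lambda\zeta^j_{T_0}|/H\big).$$

This has expectation at most $C\lambda_k^{r/2}H^r\le C\lambda_k^{r/2}/n$. All these summands together are therefore negligible, and

$$\Big\|\sum_{t\in T_0}d_f(\tilde Y_{W_t},\zeta_t)\Big\|=o_P(n^{1/2}).$$

*Step 3: returning to $g_f$.* Given $V$, the terms of the last sum are independent and bounded. They are also symmetric, because exchanging $\xi_t^1$ and $\bar\xi_t^1$ changes the sign of the $t$th term. We may thus insert signs $e_t$. By (4.3), the expected norm given $V$ is $o_P(n^{1/2})$.

Given $(V,\tilde Y)$, the vector $\zeta_t$ is normal with mean $O(h|\xi_{W_t}|/\sigma)$ and covariance $2\,\mathrm{Id}+O(h^2/\sigma^2)$. On the event $\{|\zeta_t|,|\xi_{W_t}|\le\log n\}$, let $w_t$ be the ratio of the $\mathcal N(0,2\,\mathrm{Id})$ density to this conditional density at $\zeta_t$. Elsewhere put $w_t=0$. Then $0\le w_t\le2$ for large $n$.

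By (4.7), $E[w_td_f\mid V,\tilde Y]$ equals $g_f(\tilde Y_{W_t})$ up to an error whose expected norm is $O(n^{-5})$. Contraction and Jensen's inequality give

$$E\Big[\Big\|\sum_{t\in T_0}e_tg_f(\tilde Y_{W_t})\Big\|\ \Big|\ V\Big]=o_P(n^{1/2}).$$

By Lemma 4.2(ii), the cell counts on $T_0$ satisfy $R(\nu)=o_P(n^{1/2})$. The assertion follows from (G4), Lemma 4.2(i) and $|T_0|\ge cn$. □

### 4.4. General empirical process

**Proof of Theorem 3.1.** Suppose that $Z_n$ or $Z_n^*$ is asymptotically tight, and let $Y$ be $X$ or $X^*$ accordingly. We first prove (3.2).

Fix a scale $H$. For a fixed $f$, the bounded functions $g_f$ tend to zero locally in Lebesgue measure. The histogram of $P$ on the cells converges in $L^1$ to the density of $P$. A variance calculation therefore shows that $\rho_H(n)=o(n^{1/2})$ for every finite class.

By stationarity, $n^{-1/2}S$ is the difference of two copies of the tight process. So for each $j$ we can write $\mathcal F\subset\mathcal F_j+\mathcal H_j$, where $\mathcal F_j\subset\mathcal F$ is finite, $\mathcal H_j\subset\mathcal F-\mathcal F$, and

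$$\limsup_n\mathbb P\Big[\sup_{\mathcal H_j}|S|>n^{1/2}/j\Big]<1/j$$

(van der Vaart and Wellner 1996, Theorem 1.5.6). Let $j\to\infty$ slowly with $n$, and apply Lemma 4.4 to $\mathcal H_j$. This gives $\rho_H(n)=o(n^{1/2})$ for $\mathcal F$. Since the scale was arbitrary,

$$\sup_{n^{-3\delta}\le H\le n^{-\delta}}n^{-1/2}\rho_H(n)\to0.$$

Now take $H=n^{-\delta}$. If $n^{1/3}\le u\le n$, then $u^{-3\delta}\le H\le u^{-\delta}$. Together with subadditivity, this proves (4.4).

By Theorem 3.2 and Lemma 4.3, the second term in (4.1) is uniformly $o_P(1)$ for both $X'$ and $X^*$. The first terms are close by Lemma 4.1. For $X'$, the third term is negligible by (4.2) and Lemma 5.1. It remains to show that

$$\|E^*g_f(X^*_{W_0})\|=o_P(n^{-1/2}).\tag{4.8}$$

Let $l=\lceil n^{1/3}\rceil$, and let $B$ be the union of the blocks $((2i-1)l,2il]$ contained in $[1,n]$. Construct a sieve path as follows. For times within distance $q$ of the $i$th block, use the original bootstrap innovations after time $(2i-\frac32)l$. For the earlier innovations use a fresh independent sequence, one for each block. At all other times use $X^*$.

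Given the data, $\sum_{t\in B}g_f(Y_{W_t})$ is a sum of independent block sums bounded by $Cl$. Its mean is $|B|\,E^*g_f(X^*_{W_0})$. By Lemma 4.3, there are $\vartheta_n\to0$ such that, with probability tending to one, its norm exceeds $\vartheta_nn^{1/2}$ with $\mathbb P^*$-probability at most $1/100$. For each $f$, apply (4.3) to the difference of two conditionally independent copies of this real sum. It follows that $|B|\,|E^*g_f|\le C(\vartheta_nn^{1/2}+l)$ for all $f$. Since $|B|\ge n/3$, this proves (4.8), and hence (3.2).

Because $Z_n'$ is independent of the data, (i) and (3.2) imply (ii). Clearly (ii) implies (iii). Under (iii), relation (3.2) shows that $Z_n$ is asymptotically tight. Since $f_\varepsilon'$ is integrable, $X$ is absolutely regular with a polynomial rate whose exponent tends to infinity with $N$ (Pham and Tran 1985). The central limit theorem for bounded variables with summable mixing coefficients (Ibragimov 1962) gives finite-dimensional convergence, and (i) follows. □

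**Corollary 4.1.** *Under the assumptions of Theorem 3.1, $Z_n^*\Rightarrow Z$ in probability if $\mathcal F$ is a Vapnik–Červonenkis subgraph class. The same holds if its bracketing numbers in $L^3$ of the law of $\mathbf X_0$ satisfy $\int_0^1\{\log N_{[\,]}(x)\}^{1/2}dx<\infty$.*

**Proof.** For large $N$, the absolute regularity coefficients satisfy $\sum k^2\beta(k)<\infty$. Statement (i) of Theorem 3.1 then follows from Arcones and Yu (1994) in the first case, and from Doukhan *et al.* (1995) in the second. □

**Example 4.1.** The closed convex subsets of a square have $\log N_{[\,]}(x)=O(x^{-3/2})$ in this norm. They are covered by Corollary 4.1, although their bracketing numbers are not polynomial.

**Proof of Corollary 2.1.** The coefficients $\phi_j$ decay geometrically. Hence (A1)–(A4) hold for some $a>0$ and every $N$. □

## 5. Proofs

It remains to prove Theorem 3.2. We first show that the data contain a small independent Gaussian component. The bootstrap path is nearly an affine function of this component. We then divide time according to how often the nearby residuals are reused, so that the affine map is well conditioned on each piece. Finally, we count points in cells. In this section $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

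The first lemma uses approximate deconvolution, a device familiar from the theory of normal mixtures (Kruijer *et al.* 2010).

**Lemma 5.1.** *On an extended probability space, any vector of at most $3n$ consecutive values of $X$ equals $x^0+HG$ with probability $1-O(n^{-10})$, where $G$ is standard normal and independent of $x^0$.*

**Proof.** Let $k=\lceil6/\delta\rceil$ and $f_\tau=\sum_{j<k}(-\tau)^jf_\varepsilon^{(2j)}/j!$. This function has integral one. By the heat equation, the $\tau$-derivative of $f_\tau*\mathcal N(0,2\tau)$ is

$$\frac{(-\tau)^{k-1}}{(k-1)!}\,f_\varepsilon^{(2k)}*\mathcal N(0,2\tau).$$

Thus $f_\tau*\mathcal N(0,2\tau)$ is within $O(\tau^k)$ of $f_\varepsilon$ in $L^1$. By (A2), the negative part of $f_\tau$ has mass at most $\int|f_\tau/f_\varepsilon-1|^kf_\varepsilon=O(\tau^k)$. Remove it and renormalize.

Take $2\tau=H^2(\sum|\phi_j|)^2$. Outside an event of probability $O(n^{-10})$, the innovations at the times in question then have independent $\mathcal N(0,2\tau)$ components. The triangular matrix $(\psi_{t-u})$ has an inverse of norm at most $\sum|\phi_j|$. So these components contribute a Gaussian vector with covariance at least $H^2\mathrm{Id}$, from which $HG$ can be split off. □

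For $x\in\mathbb R^n$, let $s(x)\in\mathbb R^{2p+3}$ consist of $\bar x$, the averages of $x_{i-j}$ over $p<i\le n$ for $0\le j\le p$, and the sample autocovariances at lags $0,\dots,p$. Let $s_0$ be the vector of population values, and put $\mathcal S=\{s:|s-s_0|_\infty\le n^{-\delta/2}\}$. The fitted coefficients are functions $\phi(s)$ and $\psi(s)$. For a sequence $\alpha$, write $|\alpha|_{(k)}=\sum(1+j)^k|\alpha_j|$.

**Lemma 5.2.** (i) *Uniformly on $\mathcal S$,*

$$|\phi(s)-\phi|_{(1)}+|\psi(s)-\psi|_{(1)}\prec|s-s_0|_\infty+n^{-a/2}.$$

*The partial derivatives of $\phi(s)$ and $\psi(s)$ of order at most two have $|\cdot|_{(1)}\prec1$. There is an $\ell$ with $\log n\le\ell\prec1$ such that $\sum_{j>\ell}(1+j)|\alpha_j|\le n^{-10}$ whenever $\alpha$ is $\psi$, $\psi(s)$ or one of these derivatives of $\psi(s)$.*

(ii) *For the data, $|s(X)-s_0|_\infty\prec n^{-1/2}$ and $\max_i|\hat\varepsilon_i-\varepsilon_i|\prec n^{-a/2}$. Moreover, $\max_i|\varepsilon_i|\prec1$ and $\sup_{u,j}|\eta_{u,j}|/(1+j)\prec1$.*

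**Proof.** The spectral density is bounded below and $pn^{-\delta/2}\to0$. The Yule–Walker matrices therefore have uniformly bounded inverses on $\mathcal S$. The true coefficients solve each Yule–Walker equation up to $O(|s-s_0|_\infty+n^{-a})$. Also, the Cauchy–Schwarz inequality gives $\sum_{j>p}(1+j)^k|\phi_j|=O(n^{-a/2})$ for $k\le N/2$. This proves the statements about $\phi(s)$. For $k=\lfloor\delta N/4\rfloor$, it also gives $|\phi(s)-\phi|_{(k)}\to0$.

By Wiener's lemma, $\phi$ is invertible in the convolution algebra with norm $|\cdot|_{(k)}$. Hence $|\psi(s)|_{(k)}\le C$. Now use $\psi(s)-\psi=\psi(s)*\psi*(\phi-\phi(s))$ and $\partial\psi(s)=-\psi(s)*\psi(s)*\partial\phi(s)$. These give the bounds in $|\cdot|_{(1)}$, and show that the derivatives have $|\cdot|_{(k)}\le n$. We may take $\ell=\lceil n^{11/(k-1)}\rceil$.

Part (ii) follows from (i), the moment bounds for linear and quadratic forms (Whittle 1960), Markov's inequality and union bounds. □

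### 5.1. Gaussian approximation in total variation

Let $Y$ be a sieve path. By Lemma 5.1, we may take the data to be $x^0+HG$. Let $\mathcal G_0$ be generated by $x^0$, all the resampling variables, and independent auxiliary randomization used below. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the $2p+3$ gradients $\nabla s_i(x^0)$. Put

$$\mathcal G=\mathcal G_0\vee\sigma((\mathrm{Id}-\Pi)G),\qquad (M_0x)_u=\sum_{j\le\ell}\psi_j\sum_{i=0}^p\phi_i\,x_{I_{u-j}-i}.$$

For $u\in[-n,3n]$, define the *multiplicity* $\operatorname{mult}(u)=\#\{v\in[-n,3n]:I_v=I_u\}$. Then

$$\mathbb P[\operatorname{mult}(u)>k]\le5^k/k!.\tag{5.1}$$

In particular, all multiplicities are at most $\log n$ with probability $1-O(n^{-5})$.

The next proof combines the Gaussian change of variables of Ramer (1974) with a twofold use of the Poincaré inequality, in the spirit of Chatterjee (2009).

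**Lemma 5.3.** *There are a $\mathcal G$-measurable vector $z$ and a $\mathcal G_0$-measurable matrix $J$ with $\|(J-M_0)\Pi\|\prec n^{-\delta/2}$ such that the following holds for $\Sigma=J\Pi J^{\mathsf T}$. Uniformly over $\mathcal G_0$-measurable sets $U$ with $\Sigma_U\ge c\,\mathrm{Id}$,*

$$E\big[d_{\rm TV}\big(\mathcal L(Y_U\mid\mathcal G),\ \mathcal N(z_U,H^2\Sigma_U)\big)\ \big|\ \mathcal G_0\big]\prec H.$$

**Proof.** Let $\mathbb B=\{g:|g|\le2n^{1/2}\}$. On any ball $|x|\le Cn^{1/2}$, we have $|\nabla s_i|\le Cn^{-1/2}$ and $\|D^2s_i\|\le C/n$. By Lemma 5.2(ii), outside a $\mathcal G_0$-event of probability $O(n^{-5})$, every $x\in x^0+H\mathbb B$ satisfies $|x|\le Cn^{1/2}$ and $s(x)\in\mathcal S$.

As a function of the data, (3.3) has the form

$$\mathcal Y(x)=M(s(x))x+w(s(x)),\qquad (M(s)x)_u=\sum_{j\ge0}\psi_j(s)\sum_{i=0}^p\phi_i(s)x_{I_{u,j}-i}.$$

The vector $w$ collects the means and the smoothing variables. The absolute row and column sums of $M$ and of its first two derivatives are $\prec1$. To see this, use the multiplicity bound for $j\le\ell$ and Lemma 5.2(i) for $j>\ell$. These matrices therefore have norm $\prec1$. The same argument gives $\|M(s)-M_0\|\prec n^{-\delta/2}$.

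It follows that $\Xi_i=(\partial_iM)x+\partial_iw$ and $\Xi_{ij}=(\partial_{ij}M)x+\partial_{ij}w$ have length $\prec n^{1/2}$. Differentiation gives

$$D\mathcal Y=M+\sum_i\Xi_i\nabla s_i^{\mathsf T},$$

$$\begin{aligned}D^2\mathcal Y[\alpha,\beta]={}&\sum_i\big\{(\nabla s_i\cdot\beta)\,\partial_iM\alpha+(\nabla s_i\cdot\alpha)\,\partial_iM\beta+D^2s_i[\alpha,\beta]\,\Xi_i\big\}\\&+\sum_{i,j}(\nabla s_i\cdot\alpha)(\nabla s_j\cdot\beta)\,\Xi_{ij}.\end{aligned}$$

Term by term, on $x^0+H\mathbb B$,

$$\|D^2\mathcal Y\|\prec n^{-1/2},\qquad \|D^2\mathcal Y\|_{\rm HS}\prec1.\tag{5.2}$$

Let $E_{\mathbb B}$ denote expectation under the standard normal law conditioned on $\mathbb B$. Put $J=E_{\mathbb B}D\mathcal Y(x^0+Hg)$, and write

$$\mathcal Y(x^0+Hg)=y^0+H\{Jg+\omega(g)\},\qquad E_{\mathbb B}\,\omega=0.$$

By (5.2), $\|D\omega\|\prec H$ on $\mathbb B$. Since $D\mathcal Y(x^0)\Pi=M(s(x^0))\Pi$, the bound on $(J-M_0)\Pi$ follows.

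A standard normal law conditioned on a convex set satisfies the Poincaré inequality with constant one (Brascamp and Lieb 1976). Both $\omega$ and $D\omega$ have mean zero, so

$$E_{\mathbb B}|\omega|^2\le E_{\mathbb B}\|D\omega\|_{\rm HS}^2\le E_{\mathbb B}\|D^2\omega\|^2_{\rm HS}\prec H^2.\tag{5.3}$$

Extend $\omega$ to $\mathbb R^n$ by composing it with the projection onto $\mathbb B$. This preserves the Lipschitz bound. The complement of $\mathbb B$ has exponentially small probability, so $E|\omega(G)|^2+E\|D\omega(G)\|^2_{\rm HS}\prec H^2$. Here and below, expectations are conditional on $\mathcal G_0$.

Let $J_U$ consist of the rows of $J$ in $U$, and put $v=\Pi J_U^{\mathsf T}\Sigma_U^{-1}\omega_U$. The matrix $\Pi J_U^{\mathsf T}\Sigma_U^{-1}$ has norm at most $c^{-1/2}$. Thus $v$ is $\frac12$-Lipschitz for large $n$, and $g\mapsto g+v(g)$ is a bijection. Put $G'=G+v(G)$. On the event $G\in\mathbb B$,

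$$Y_U=y_U^0+HJ_UG',\qquad(\mathrm{Id}-\Pi)G'=(\mathrm{Id}-\Pi)G.\tag{5.4}$$

By a change of variables and Gaussian integration by parts, the relative entropy of $G'$ with respect to $G$ is

$$E\big[\tfrac12|v|^2+\operatorname{tr}Dv-\log\det(\mathrm{Id}+Dv)\big]\le E\big[\tfrac12|v|^2+\|Dv\|_{\rm HS}^2\big]\prec H^2.$$

Pinsker's inequality gives $d_{\rm TV}(G',G)\prec H$. The lemma now follows from (5.4), with $z=y^0+HJ(\mathrm{Id}-\Pi)G$. □

### 5.2. Partition of the time axis

Repeated residuals force us to use an unbounded number of pieces. High multiplicities are rare enough for (G5) to hold nevertheless. This is the counterpart of the multiplier inequality in the proof of Giné and Zinn.

Fix a large integer $\kappa_0$. The *level* $\kappa_t$ of $t\in\{1,\dots,2n\}$ is the least integer $\kappa\ge\kappa_0$ such that

$$\operatorname{mult}(u)\le\max(\kappa,|u-t|)\quad\text{for all }u\in[-n,3n].$$

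By (5.1), we may assume that all levels are at most $\log n$. Also,

$$\mathbb P[\kappa_t>\kappa]\le C\kappa5^\kappa/\kappa!\qquad(\kappa\ge\kappa_0).\tag{5.5}$$

Put $W_t^+=[t-q-\kappa_t,\,t+q]$. Call a set $T$ *free* if $u\mapsto I_u$ is injective on $\bigcup_{t\in T}W_t^+$.

**Lemma 5.4.** *If $\kappa_0$ is large, there are constants $c_1,C_1>0$ with the following property for large $n$. If $T$ is free with levels at most $\kappa$, and $\alpha$ is supported on $\bigcup_{t\in T}W_t$, then*

$$c_1|\alpha|^2\le|M_0^{\mathsf T}\alpha|^2\le C_1\kappa|\alpha|^2.$$

**Proof.** Put $y_v=\sum_{j\le\ell}\psi_j\alpha_{v+j}$ and $(Ay)_i=\sum_{v:I_v=i}y_v$. On the unit circle, both truncated transfer functions are bounded above and away from zero. Hence $|y|\asymp|\alpha|$ and $|M_0^{\mathsf T}\alpha|\asymp|Ay|$. Moreover, for any $y'$ supported on $[-n,3n]$,

$$|Ay'|^2\le\sum_v\operatorname{mult}(v)\,(y'_v)^2.\tag{5.6}$$

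Assign each $u$ in the support of $\alpha$ to a time $t\in T$ with $u\in W_t$. Then $\operatorname{mult}(u-j)\le\max(\kappa_t,j+q)$. Applying (5.6) to each lag separately gives the upper bound.

For the lower bound, split $y=y'+y''$, where $y'$ collects the terms $\psi_j\alpha_u$ with $j\le\kappa_t$. The vector $y'$ is supported on $\bigcup W_t^+$, so $|Ay'|=|y'|$. By (5.6), both $|y''|$ and $|Ay''|$ are at most $\tau|\alpha|$, where $\tau=\sum_{j>\kappa_0}|\psi_j|(j+q)^{1/2}$. Therefore $|Ay|\ge|y|-2\tau|\alpha|$, which suffices when $\kappa_0$ is large. □

We construct the sets of Definition 3.1 in three stages.

*Colouring.* Discard every $t$ for which $I$ is not injective on $[t-q-\ell,t+q]$. The expected number of such $t$ is $\prec1$. Join two remaining times $t,t'$ of the same level $\kappa$ if $I(W_t^+)$ and $I(W_{t'}^+)$ intersect. Multiplicities on $W_t^+$ are at most $\kappa+q$, so this graph has degree at most $C\kappa^3$. Greedy colouring divides level $\kappa$ into at most $C\kappa^3$ free sets, each with disjoint windows.

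Separately, let $T^\circ$ consist of the remaining multiples $t$ of $d$ in $[q,n]$ for which $\kappa_t=\kappa_0$ and all multiplicities on $W_t^+$ equal one. The union of $T^\circ$ with any free set is free. For a given multiple of $d$, the probability of belonging to $T^\circ$ is at least

$$e^{-4(\kappa_0+2q+1)}-C\kappa_05^{\kappa_0}/\kappa_0!-o(1).$$

This is bounded away from zero if $\kappa_0$ is large.

*Random splitting.* Give each time of level $\kappa$ an independent label, uniform on $\lceil8C_1\kappa/c_1\rceil$ values. Split each colour class according to the labels. In $T^\circ$, keep only the times with the first label. The sets obtained so far are independent of $\{X_t\}$.

*Removing heavy times.* Let $F=M_0(\mathrm{Id}-\Pi)$, with rows $F_u$, and put $B_t=\sum_{u\in W_t}F_u^{\mathsf T}F_u$. Since $F$ has rank at most $2p+3$, we have $\sum_t\operatorname{tr}B_t\prec1$. Discard the times with $\operatorname{tr}B_t>n^{-1/8}$. Their number is $\prec n^{1/8}$.

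What remains of $T^\circ$ is $T_0$. The remaining pieces of the colour classes that have at least $n^{1/3}$ elements are $T_1,\dots,T_m$. All times outside these pieces form $T_*$. For a piece of level $\kappa$, put $\lambda_k=C\kappa$.

**Lemma 5.5.** *These sets, with $\Sigma$ from Lemma 5.3, satisfy (G1), (G2) and (G5).*

**Proof.** There are at most $C\kappa^4$ pieces of level $\kappa$, which gives (G1). By the Cauchy–Schwarz inequality and (5.5),

$$E\sum_{k\ge1}(\lambda_k|T_k|)^{1/2}\le C\sum_{\kappa\ge\kappa_0}\big(\kappa^5\,E\#\{t:\kappa_t=\kappa\}\big)^{1/2}\le Cn^{1/2}.$$

Also, $E|T_0|\ge cn$ and $|T_0|\le n$. This proves (G5).

For (G2), let $T$ be a colour class of level $\kappa$, or the set $T^\circ$, with the heavy times removed. Lemma 5.4 gives $\|\sum_{t\in T}B_t\|\le C_1\kappa$. Let $\chi_t$ indicate that $t$ has a given label. Taking expectations over the labels only,

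$$E\Big\|\sum_{t\in T}(\chi_t-E\chi_t)B_t\Big\|_{\rm HS}^2\le\sum_{t\in T}(\operatorname{tr}B_t)^2\prec n^{-1/8}.$$

So, with probability tending to one, $\|\sum_{t\in T_k}B_t\|\le c_1/4$ for all $k\ge0$. The set $T_0\cup T_k$ is free. For $\alpha$ supported on $U_0\cup U_k$, we therefore have

$$|\Pi M_0^{\mathsf T}\alpha|^2=|M_0^{\mathsf T}\alpha|^2-|F^{\mathsf T}\alpha|^2\ge\tfrac12c_1|\alpha|^2.$$

Since $\alpha^{\mathsf T}\Sigma\alpha=|\Pi J^{\mathsf T}\alpha|^2$ and $\|(J-M_0)\Pi\|\to0$, the lower bound in (G2) follows. The upper bound follows directly from Lemma 5.4. □

### 5.3. Proof of Theorem 3.2

For a sieve path, (G3) follows from Lemmas 5.3 and 5.5, Markov's inequality and a union bound over $k$. It remains to verify (G4).

For a cell $Q$, let $\theta Q$ denote the concentric cube of side $\theta h$. By Lemma 5.1, $P$ is within $O(n^{-10})$ of a mixture of normal laws with covariance $H^2\mathrm{Id}$. A component centred within distance $H\log n$ of $Q$ has a density that varies by a factor of at most two on $3Q$. The other components give $3Q$ mass $O(n^{-5})$. Hence

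$$P(3Q)\le C\,P(\tfrac13Q)+O(n^{-5}).\tag{5.7}$$

Put $Y_u^\circ=\sum_{j\le\ell}\psi_j\varepsilon_{I_{u-j}}$. By Lemma 5.2, $\max|Y_u-Y_u^\circ|\prec n^{-a/2}$ and $\max|Y_u|\prec1$. With probability $1-O(n^{-5})$, these maxima are below $h/4$ and $1/h$ respectively.

Condition on the indices and labels, and let $T$ be one of the sets before the heavy times are removed. The count $\nu_Q$ of $Y$ on $T$ lies between the numbers $\nu_Q^-$ and $\nu_Q^+$ of windows $Y^\circ_{W_t}$, $t\in T$, that fall in $\frac12Q$ and $2Q$.

Each of these windows uses distinct innovations. It therefore has the law of $X_{W_0}$ truncated at lag $\ell$. By Lemma 5.2(i) and (5.7),

$$c|T|P(Q)-O(n^{-4})\le E\nu_Q^-\le E\nu_Q^+\le C|T|P(Q)+O(n^{-4}).$$

Each window shares innovations with at most $D=(\ell+2q+1)^2\log n$ windows. Consequently $\operatorname{var}\nu_Q^\pm\le D\,E\nu_Q^\pm$. The inequality $(|x|-y)_+\le x^2/(4y)$ now gives

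$$E\sum_{Q\in\mathcal Q}\big(|\nu_Q^\pm-E\nu_Q^\pm|-\tfrac12E\nu_Q^\pm\big)_+\le D|\mathcal Q|\prec n^{0.06}.$$

With probability $1-O(n^{-1/20})$, these sums are at most $n^{1/8}$ for all the sets $T$ simultaneously. Removing the heavy times changes the counts by a total of $\prec n^{1/8}$. Thus $Y$ is evenly spread on every $T_k$ with probability $1-O(n^{-1/20})$.

By Markov's inequality, with probability tending to one, the conditional probability of failure given $\mathcal G$ is at most $n^{-\delta/4}$. Property (G3) transfers this bound to the Gaussian law, which proves (G4).

Finally, let $Y=X$. Apply Lemma 5.1 to the whole vector, and take $\mathcal G=\sigma(x^0)$, $z=x^0$, $\Sigma=\mathrm{Id}$ and $\lambda_k=1$. Let $T_1,\dots,T_d$ be the residue classes modulo $d$, let $T_*$ be empty, and let $T_0$ consist of the multiples of $d$ in $[q,n]$. Properties (G1)–(G3) and (G5) are immediate. The counting argument above, with $I_u=u$, gives (G4). □
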